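# A short proof of superlinear convergence for the secant-Schulz method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The secant-Schulz method is a two-step iteration for inverting a matrix. Monsalve and Raydan proved its local and q-superlinear convergence when the matrix and the two initial guesses are diagonal in a common basis. We give a proof that consists of one matrix product and one induction. It applies to every nonsingular matrix $A$ and to any two initial guesses at distance less than $1/\|A\|_2$ from $A^{-1}$ in the spectral norm, and this radius is sharp. The same argument applies to the pseudoinverse when the initial guesses also satisfy $A^\dagger AX=X=XAA^\dagger$.

**Keywords:** Secant method, Schulz method, matrix inverse, pseudoinverse, q-superlinear convergence.

## 1 Introduction

This note is concerned with the following problem:

$$\text{given a nonsingular } A\in\mathbb{C}^{n\times n},\ \text{ find the root of } F(X)=X^{-1}-A. \tag{1}$$

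Newton's method for (1) is the iteration $X_{k+1}=2X_k-X_kAX_k$ of Schulz [9]. Its secant counterpart, introduced by Monsalve and Raydan [7], starts from two matrices $X_{-1}$ and $X_0$ and sets

$$X_{k+1}=X_{k-1}+X_k-X_{k-1}AX_k,\qquad k\ge 0. \tag{2}$$

It is called the *secant-Schulz method*. Their main result [7, Theorem 3.1] states that (2) converges locally and q-superlinearly to $A^{-1}$, provided that $V^{-1}AV$, $V^{-1}X_{-1}V$ and $V^{-1}X_0V$ are diagonal for some nonsingular $V$. Their proof shows that the iterates stay diagonal in that basis and splits (2) into $n$ scalar iterations. It then merges the $n$ scalar rates and returns to the original basis through the condition number of $V$.

Secant methods for matrix equations were later surveyed in [8], and a convergence theory for the general case was developed in [6]. For iterations with memory that approximate inverses and generalized inverses, see [2, 3]. As we recall it, the analysis of (2) by Artidiello, Cordero, Torregrosa and Vassileva [2] uses the singular value decomposition and, for generalized inverses, products of residuals. The residual identity

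$$I-AX_{k+1}=(I-AX_{k-1})(I-AX_k) \tag{3}$$

is already implicit in the discussion of global convergence in [7, inequality (25)]. The usual way to exploit such an identity is to prove that the residuals tend to zero and then convert the residual estimates into error estimates (see, e.g., [4, Theorem 3] for a one-step method).

In this work we factor the error itself, and read both the convergence and its rate from a single inequality. This removes the decomposition of $A$, the scalar iterations, and the passage from residuals to errors. We do not claim the factorization as a new idea. It is equivalent to (3), its scalar form is equation (15) of [7], and its analogue for the Schulz method is well known (see, e.g., [1]). Our contribution is to show that it proves the theorem directly, with none of the diagonality assumptions. The saving is large compared with the proof in [7], and modest compared with an argument through (3). We have not had the full texts of [2, 3, 6, 8] at hand, so we cannot exclude that the same shortcut appears in one of them.

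In section 2 we obtain the error equation. In section 3 we prove the convergence theorem, and then treat the pseudoinverse and stability. Section 4 contains some closing remarks.

## 2 An error equation for the secant-Schulz method

Throughout, $\|\cdot\|$ is the spectral norm. A sequence $X_k\to X_*$ converges *q-superlinearly* if $\|X_{k+1}-X_*\|\le c_k\|X_k-X_*\|$ for some numbers $c_k\to0$. Since all norms on a matrix space are equivalent, neither this property nor local convergence depends on the norm.

Let $A$ be nonsingular and let $E_k=A^{-1}-X_k$. Multiplying out and using (2), we get

$$E_{k-1}AE_k=A^{-1}-X_k-X_{k-1}+X_{k-1}AX_k=E_{k+1}, \tag{4}$$

and therefore

$$\|E_{k+1}\|\le c_k\|E_k\|,\qquad\text{where } c_k=\|A\|\,\|E_{k-1}\|. \tag{5}$$

No factors were interchanged in (4), so it holds for arbitrary initial guesses.

## 3 Inverse or pseudoinverse of a matrix

Our first result contains Theorem 3.1 of [7].

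**Theorem 3.1** *Let $A\in\mathbb{C}^{n\times n}$ be nonsingular, and let $X_{-1}$ and $X_0$ be at distance less than $1/\|A\|$ from $A^{-1}$. Then the secant-Schulz method converges q-superlinearly to $A^{-1}$. Moreover, from any initial guesses, if the method converges to $A^{-1}$ then it does so q-superlinearly.*

**Proof.** Let $\delta=\max\{\|E_{-1}\|,\|E_0\|\}$ and $q=\delta\|A\|<1$. If $\|E_{k-1}\|$ and $\|E_k\|$ are at most $\delta$, then (5) gives $\|E_{k+1}\|\le q\|E_k\|\le\delta$. By induction this holds for all $k\ge0$, so $E_k\to0$. Whenever $E_k\to0$, we have $c_k\to0$ in (5), which is q-superlinear convergence. □

This completes the proof of the main result. The rest of the section records some further consequences of (4).

First, the radius cannot be enlarged for any $A$. Choose unit vectors $u,v$ with $Av=\|A\|u$, and put $E=vu^*/\|A\|$. Then $\|E\|=1/\|A\|$ and $EAE=E$. By (4), the method started at $X_{-1}=X_0=A^{-1}-E$ never moves.

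Second, (5) says that $c_{k+2}\le c_kc_{k+1}$. Under the hypotheses of the first assertion of the theorem we have $c_0,c_1\le q$, and hence

$$\|E_k\|\le q^{f_{k+2}}/\|A\|,\qquad k\ge-1,$$

where $f_1=f_2=1,\ f_3=2,\dots$ are the Fibonacci numbers. The r-order is therefore at least $(1+\sqrt5)/2$, as for the scalar secant method.

Third, the last assertion of the theorem supplies the rate for the customary initial guesses, which may lie outside the ball. Suppose that $I-AX_{-1}$ and $I-AX_0$ both have norm at most $\theta<1$ in one submultiplicative norm. Multiplying (4) on the left by $A$ gives (3). By induction, $I-AX_k$ has norm at most $\theta^{k+1}$ for $k\ge0$. Thus $X_k\to A^{-1}$, and the convergence is q-superlinear. Two cases are of interest:

- With the spectral norm, this covers $X_j=\alpha_jA^*/\|A\|^2$, where $0<\alpha_j<2$ for $j=-1,0$.
- With the norm $M\mapsto\|V^{-1}MV\|$, it covers the diagonal setting of [7] whenever $I-AX_{-1}$ and $I-AX_0$ have spectral radius less than one.

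We now allow $A$ to be singular or rectangular. The invariance condition used below is standard for Schulz-type iterations (see, e.g., [4, Lemma 3]).

**Corollary 3.1** *Let $A\in\mathbb{C}^{m\times n}$ be nonzero, and let $G\in\mathbb{C}^{n\times m}$ satisfy $GAG=G$; for instance, $G=A^\dagger$. Let $X_{-1}$ and $X_0$ be at distance less than $1/\|A\|$ from $G$, and let both satisfy*

$$GAX=X=XAG. \tag{6}$$

*Then the secant-Schulz method converges q-superlinearly to $G$.*

**Proof.** The solutions of (6) form a linear space, which contains $XAY$ whenever it contains $X$ and $Y$. Hence every $X_k$ satisfies (6). With $E_k=G-X_k$ we obtain

$$E_{k-1}AE_k=G-X_k-X_{k-1}+X_{k-1}AX_k=E_{k+1}.$$

So (5) holds, and the proof of Theorem 3.1 applies unchanged. □

To recover Corollary 3.1 of [7], let $A$ have rank $r$ and singular value decomposition $A=U\,\mathrm{diag}(\Sigma,0)\,V^*$, with $\Sigma$ of order $r$. The initial guesses considered there are $X_j=V\,\mathrm{diag}(D_j,0)\,U^*$, with $D_j$ diagonal of order $r$. Since

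$$A^\dagger A=V\,\mathrm{diag}(I_r,0)\,V^*\qquad\text{and}\qquad AA^\dagger=U\,\mathrm{diag}(I_r,0)\,U^*,$$

they satisfy (6) with $G=A^\dagger$, and they do so even if $D_j$ is not diagonal.

Condition (6) cannot simply be dropped. For $A=\mathrm{diag}(1,0)$ and $X_{-1}=X_0=\mathrm{diag}(1,\varepsilon)$, the last diagonal entry of $X_k$ is $\varepsilon f_{k+2}$, which diverges for every $\varepsilon\neq0$.

Finally, we recover the stability result [7, Theorem 3.2]. Following [5], a fixed point iteration is called *stable* near a fixed point if the Fréchet derivative at that point has bounded powers.

**Theorem 3.2** *If $A$ is nonsingular, the iteration $(X_k,X_{k-1})\mapsto(X_{k+1},X_k)$ defined by (2) is stable near $(A^{-1},A^{-1})$.*

**Proof.** By (4), in terms of the errors the iteration is the map $(P,Q)\mapsto(QAP,P)$. Its derivative at the origin is $(P,Q)\mapsto(0,P)$, whose square is zero. □

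This derivative is described as idempotent in [7]. It is in fact nilpotent, which leads to the same conclusion.

## 4 Conclusions and perspectives

For a nonsingular matrix, each secant-Schulz error is the product of the two preceding errors, with $A$ between them. Taking norms proves local and q-superlinear convergence without diagonalizability or commutativity. The same identity gives the sharp radius and stability, and it extends to the pseudoinverse under condition (6).

The argument relies on the special form of (2). It does not address the general secant algorithms of [7], and it would be interesting to know whether a similar factorization can simplify their analysis for quadratic matrix equations.
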